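# The Complexity of Linear Programming Depends Only on the Feasible Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vavasis–Ye bound for a linear program with $m$ equations and $n$ variables depends on a condition measure that is a maximum over all bases. Ye observed that this measure is unbounded for discounted Markov decision problems, although their feasible bases are well conditioned. We show that infeasible bases can be ignored for every linear program that has an optimal solution.

Let $\kappa$ be the imbalance of the edge directions of the feasible region; it is at most the largest absolute entry of a feasible simplex tableau. When the optimal set is nonempty and bounded, we prove that $O(n^2)$ line segments approximate the max central path within a factor $8n^6\kappa^3$. Hence a known path-following method, started near the central path, reaches an exact optimum in $O(n^{3.5}\log(n\kappa^*))$ iterations, where $\kappa^*$ is the infimum of $\kappa$ over column scalings.

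We also give a randomized method that needs no starting point. It takes $O(mn^{1.5}\log(nK))$ classical interior-point iterations in expectation. Here $K$ need only bound the tableaux of the vertices that are optimal for some cost within relative distance $1/K$ of the given one. All bounds are in the real-number model.

## 1 Introduction

We work in the real-number model of computation: an arithmetic operation, a square root or a comparison has unit cost. A linear program (LP) and its dual are

$$
\min\{c^Tx:\ Ax=b,\ x\ge 0\},\qquad \max\{b^Ty:\ s=c-A^Ty\ge0\},\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$. We write $P$ for the primal feasible region, $e$ for the vector of ones, and $\|\cdot\|$ for the 2-norm. The *tableau* of a basis $B$ is $A_B^{-1}A$, and $B$ is *feasible* if $A_B^{-1}b\ge0$.

Tardos [18] removed $b$ and $c$ from the complexity of (1) for integer matrices. Vavasis and Ye [19] did so for real matrices, with an interior-point method that takes $O(n^{3.5}\log(n\bar\chi_A))$ iterations, where

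$$
\bar\chi_A=\max\{\|A_B^{-1}A\|:\ B\text{ is a basis, feasible or not}\}.
$$

Later work [6, 8] lowered the exponent and replaced $\bar\chi_A$ by its infimum $\bar\chi_A^*$ over positive column scalings.

A strongly polynomial algorithm for general LP was recently given in [17]. Even after the improvements of [13], its running time has degree 50. Interior-point bounds have low degree, but they need a hypothesis, because following the central path can take exponentially many steps [1, 11]. This paper shows that the hypothesis can be placed on the feasible region alone.

## 2 The Markov Decision Problem and Its Feasible Bases

Our starting point is Ye's work [20] on the Markov decision problem (MDP) with discount factor $\theta<1$. There, $A$ has a row for each state. An action of state $i$ contributes the column $e_i-\theta p$, where $e_i$ is a unit vector and $p$ is a probability vector.

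For any $b>0$, a feasible basis has one action per state. Its matrix is therefore $I-\theta M$ with $M$ column stochastic, and its tableau entries are at most $2/(1-\theta)$ in absolute value. Ye showed that $\bar\chi_A$ is nevertheless unbounded, because of the infeasible bases. He obtained an $O(n^{1.5}\log\frac n{1-\theta})$ iteration bound by using a second property: for $b=e$, all positive vertex coordinates lie in $[1,m/(1-\theta)]$.

We show that well-conditioned feasible bases suffice by themselves. We use three measures.

**Feasible bases.** Let $\chi$ be the largest absolute value of an entry in the tableau of a feasible basis.

**Edges.** Let

$$
\kappa=\max\ \|d\|_\infty/d_j,\tag{2}
$$

taken over all vertices $v$ of $P$, all directions $d$ of bounded or unbounded edges leaving $v$, and all $j$ with $v_j=0<d_j$. If $P$ is a point, put $\kappa=1$. Let $\kappa^*$ be the infimum of $\kappa$ over positive column scalings. Lemma 1 gives $\kappa\le\chi\le\bar\chi_A$, so also $\kappa^*\le\bar\chi_A^*$.

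**Nearly optimal vertices.** For $K\ge2$, call a vertex *$K$-relevant* if it minimizes $c'^Tx$ over $P$ for some $c'$ with $\|c'-c\|_\infty\le\|c\|_\infty/K$. Call the LP *$K$-stable* if it has an optimal solution and every basis of every $K$-relevant vertex has tableau entries in $[-K,K]$. This property persists when $K$ increases. Every LP with an optimal solution is $\max(2,\chi)$-stable.

The table compares iteration bounds, omitting constant factors. Each approximate solve in [8] is counted at its classical iteration cost.

| Method | Iterations | Measure ranges over |
|---|---|---|
| Vavasis–Ye [19] | $n^{3.5}\log(n\bar\chi_A)$ | all bases |
| Dadush et al. [6] | $n^{2.5}\log n\,\log(n\bar\chi_A^*)$ | all bases |
| Dadush–Natura–Végh [8] | $mn^{1.5}\log(n\bar\chi^*_A)$ | all bases |
| Theorem 2 (starting point given) | $n^{3.5}\log(n\kappa^*)$ | edges of $P$ |
| Corollary 1 ($P$ bounded) | $n^{3.5}\log(n\chi)$ | feasible bases |
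| Theorem 3 (in expectation) | $mn^{1.5}\log(nK)$ | nearly optimal vertices |

Two general conditions were known to make the central path short; see [7, 11]. One is a bound on $\bar\chi_A^*$. The other is a bound on the ratio between positive vertex coordinates, as in [20, 12, 4]. For a polytope that ratio bounds $\kappa$, since an edge direction is a difference of two vertices.

Our Theorem 1 thus covers both conditions, with a larger polynomial factor. It also applies when neither holds, for example to the central path of an MDP with an arbitrary $b>0$. It does not cover the separate class of matrices with two nonzeros per column treated in [7].

The closest earlier use of feasible bases is in the simplex algorithms of Eisenbrand and Vempala [9] and Dadush and Hähnle [5]. They consider inequality systems with unit normals and assume that, in each feasible basis, every normal has distance at least $\delta$ from the span of the others. Their pivot counts are polynomial in the dimension and $1/\delta$. In slack variables their assumption gives $\chi\le1/\delta$, so our bounds are logarithmic in $1/\delta$.

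## 3 LP Theorems and Interior-Point Algorithms

### 3.1 The max central path

Suppose the optimal set of (1) is nonempty and bounded. For $g\ge0$, let $P_g$ be the compact set of feasible points whose objective value is within $g$ of the optimum. Define

$$
u_k(g)=\max\{x_k:\ x\in P_g\}.
$$

The curve $u$ is the *max central path* of Allamigeon et al. [2]. Each $u_k$ is continuous, concave and nondecreasing, and $u_k(g)/g$ is nonincreasing. When the usual central path $x(\mu)$ exists, it satisfies $u(n\mu)/(2n)\le x(\mu)\le u(n\mu)$ [2, Lemma 1.2].

### 3.2 Three known algorithms

A strictly feasible pair $(x,s)$ is *$\beta$-central* if $\|Xs/\mu-e\|\le\beta$, where $X=\operatorname{diag}(x)$ and $\mu=x^Ts/n$.

**Fact A** ([2, Theorem 1.4]). Fix a constant $\beta\in(0,1/6]$ and start the subspace layered least squares (SLLS) method at a $\beta$-central pair. Suppose that, for each $k$, some continuous function with $t_k$ linear pieces lies between $\eta u_k$ and $u_k$ on $[0,n\mu]$. Then the method stops after

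$$
O\Big(\sqrt n\,\log(n/\eta)\sum_k t_k\Big)
$$

iterations, each strongly polynomial. It returns a strictly complementary optimal pair $(x^*,s^*)$. It also returns $w\in\operatorname{im}A^T$ with $\|X^*_Sw_S-e\|\le\beta$, where $S$ is the support of $x^*$.

**Fact B.** Let the system $Mz=h$, $z\ge0$ have $O(n)$ variables and equations, data at most $\Lambda$ in absolute value, and a solution with $\|z\|_1\le\Lambda$. Then a vector $z\ge0$ with $\|Mz-h\|\le\eta$ can be found in $O(\sqrt n\log(n\Lambda/\eta))$ predictor-corrector iterations [14].

Indeed, if there are $q$ variables, put $z=\Lambda z'$ and minimize $t$ subject to

$$
\Lambda Mz'+t(h-\Lambda Me)=h,\qquad e^Tz'+t+z_0=q+2,\qquad (z',t,z_0)\ge0.
$$

The optimal value is zero, and the all-ones point is the analytic center. With van den Brand's algorithm [3], such an *approximate solve* takes $O(n^\omega\log^2n\,\log(n\Lambda/\eta))$ operations, where $\omega<2.38$ is the current bound on the matrix multiplication exponent.

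**Fact C** ([8, Theorem 1.1]). Given an upper bound $L$ on $\bar\chi_M$, a feasible system $Mz=h$, $z\ge0$ in at most $n$ variables can be solved exactly with $O(n)$ approximate solves of accuracy $(nL)^{-O(1)}$ and $O(n^{\omega+1})$ further operations.

### 3.3 Properties of the edge measure

The second part of the next lemma is an error bound of Hoffman's type [10]. Its constant depends only on the edges of $P$.

**Lemma 1** *Let $F$ be a nonempty face of $P$.*

1. *Let $d$ be an edge direction at a vertex $v$, with $v_j=0<d_j$. Then $\|d\|_\infty/d_j$ is at most the largest absolute entry in the tableau of some basis of $v$. In particular, $\kappa\le\chi$.*
2. *Suppose $F'=\{x\in F:\ x_J=0\}$ is nonempty. For every $x\in F$ there is $x'\in F'$ with $\|x-x'\|_\infty\le\kappa\|x_J\|_1$.*
3. *Suppose $f(x)=\beta+w^Tx$ is nonnegative on $F$. Then $f(x)=\beta'+r^Tx$ on $F$, for some $\beta'\ge0$ and $0\le r\le\kappa\|w\|_1e$.*

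PROOF. (1) Let $U$ be the support of a relative interior point of the edge. The kernel of $A_U$ is spanned by $d_U$. Hence $U\setminus\{j\}$ is independent and extends to a basis $B$ that omits $j$. Its basic solution is $v$, and $d_B=-d_jA_B^{-1}A_j$.

(2) Let $\delta$ be the $\infty$-norm distance from $x$ to $F'$, and assume $\delta>0$. By separation, there is $w$ with $\|w\|_1=1$ and $w^T(x-y)\ge\delta$ for all $y\in F'$. Let the vertex $v$ maximize $w^Ty$ over $F'$. Write $x-v$ as a nonnegative combination of the edge directions $d$ of $F$ at $v$.

Each such direction has $d_J\ge0$. If $d_J=0$, the edge lies in $F'$, so $w^Td\le0$. Otherwise $w^Td\le\|d\|_\infty\le\kappa\|d_J\|_1$. Summing gives $\delta\le w^T(x-v)\le\kappa\|x_J\|_1$.

(3) Let the vertex $v$ minimize $f$ over $F$. By duality, $f(x)=f(v)+r^Tx$ on $F$, with $r\ge0$ and $r^Tv=0$. We may take $r_k=0$ whenever $x_k$ vanishes on $F$.

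If $r_k>0$, then $v_k=0$ and some edge direction $d$ of $F$ at $v$ has $d_k>0$. All terms of $r^Td$ are nonnegative, so

$$
r_kd_k\le r^Td=w^Td\le\kappa\|w\|_1d_k.\qquad ∎
$$

## 4 Complexity of Following the Central Path

The analysis in [19] extends a change in any set of coordinates to a vector of comparable size in $\ker A$. That requires control of all bases, whereas Lemma 1 only lets us move to a face. Also, the range of one variable may now be an arbitrarily small multiple of the range of another. We therefore study all nonnegative affine functions on $P$ together, and transfer them from each face to a smaller one.

### 4.1 Layers and knots

In Sections 4.1 and 4.2 the optimal set is nonempty and bounded. Fix a basic optimal dual slack $\sigma$. It has at most $n-m$ positive entries, and

$$
P_g=\{x\in P:\ \sigma^Tx\le g\}.
$$

Put

$$
R=2n^3\kappa,\qquad G=n\kappa^2R,\qquad C=7n^5\kappa^3.
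$$

Sort the positive entries of $\sigma$ in decreasing order, and cut the list wherever consecutive entries have ratio greater than $G$. This gives *layers* $J_1,\dots,J_p$, with $p\le n$. Let $h_q$ and $l_q$ be the largest and smallest values in layer $q$, and put $h_{p+1}=0$. Then $l_q>Gh_{q+1}$. Define

$$
F_0=P,\qquad F_q=\{x\in F_{q-1}:\ x_{J_q}=0\}.
$$

The last face $F_p$ is the optimal set.

**Lemma 2** *Let $1\le q\le p$ and $g>0$.*

1. *For every $x\in P_g$ there is $x'\in F_q\cap P_g$ with $\|x-x'\|_\infty\le\kappa g/l_q$.*
2. *If $0<a\le n\kappa Rh_q$ and $ax_k\le g$ on $F_{q-1}\cap P_g$, then $au_k(g)\le2g$.*

PROOF. Let $J=J_1\cup\dots\cup J_q$. Lemma 1(2) gives $x'\in F_q$ at distance at most $\kappa\|x_J\|_1\le\kappa g/l_q$ from $x$. The move saves at least $l_q\|x_J\|_1$ in cost on $J$, and adds at most $nh_{q+1}\kappa\|x_J\|_1$ elsewhere. Since $G\ge n\kappa$, we have $x'\in P_g$.

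Part 2 is immediate for $q=1$. For $q>1$, apply part 1 with $q-1$ to get $au_k(g)\le g+a\kappa g/l_{q-1}$. Finally, $a\kappa\le Gh_q<l_{q-1}$. ∎

For each variable $k$, each $j$ with $\sigma_j>0$, and each $\vartheta\in\{2,2/R\}$, consider the inequality

$$
\sigma_ju_k(g)\le\vartheta g.\tag{3}
$$

The values $g>0$ satisfying it form an empty set or an interval unbounded above. If this interval has a positive left end, call that end a *knot*. There are at most $2n(n-m)$ knots. They take the place of the crossover events of [19].

Call $[g_-,g_+]\subset(0,\infty)$ *quiet* if it contains no knot. If (3) holds at the right end of a quiet interval, it holds throughout that interval.

### 4.2 Affine functions on a quiet interval

**Lemma 3** *Let $[g_-,g_+]$ be quiet and $0\le q\le p$. Let $f$ be affine, with $f\ge0$ on $F_q$ and $f\le g_+$ on $F_q\cap P_{g_+}$. Then there is $y\in F_q$ such that*

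$$
\sigma^Ty\le\frac{p-q}{n}\,g_-\qquad\text{and}\qquad f(x)\le f(y)+(p-q)Cg
$$

*for all $g\in[g_-,g_+]$ and all $x\in F_q\cap P_g$.*

PROOF. For $q=p$, take a maximizer of $f$ on the optimal set. Now assume the statement for $q$, and let $f$ satisfy the hypothesis on $F=F_{q-1}$.

*Step 1: replace $f$ by a function with small coefficients.* Apply duality to the maximization of $f$ over $F\cap P_{g_+}$. We obtain $t\ge0$, $\lambda\ge0$ and $\beta$ such that

$$
f(x)+t^Tx=\beta+\lambda\sigma^Tx\ \text{ on }F,\qquad \beta+\lambda g_+\le g_+.\tag{4}
$$

Every maximizer has $t^Tx=0$. Evaluating (4) at a point of $F_p$ shows that $\beta\ge0$, and hence $\lambda\le1$.

Let

$$
Z=\{k:\ t_k>Rh_q\},\qquad \tilde f(x)=f(x)+t_Z^Tx_Z.
$$

Then $\tilde f\ge f\ge0$ on $F$, and $\tilde f\le g_+$ on $F\cap P_{g_+}$. The first $q-1$ layers vanish on $F$, so (4) also gives

$$
\tilde f(x)=\beta+w^Tx\ \text{ on }F,\qquad \|w\|_\infty\le Rh_q.\tag{5}
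$$

For $k\in Z$ we have $Rh_qx_k\le g_+$ on $F\cap P_{g_+}$. Lemma 2(2) yields $h_qu_k(g_+)\le(2/R)g_+$, which is an instance of (3). Since the interval is quiet,

$$
u_k(g_-)\le\frac{2g_-}{Rh_q}\qquad(k\in Z).\tag{6}
$$

*Step 2: remove the terms that are bounded by a multiple of $g$.* By (5) and Lemma 1(3),

$$
\tilde f(x)=\beta'+r^Tx\ \text{ on }F,\qquad \beta'\ge0,\quad 0\le r\le n\kappa Rh_q\,e.
$$

Let $H=\{k:\ r_k\ge l_q\}$ and take $k\in H$. We have $r_kx_k\le g_+$ on $F\cap P_{g_+}$, so $r_ku_k(g_+)\le2g_+$ by Lemma 2(2).

Let $\sigma_j$ be the largest value in layer $q$ that does not exceed $r_k$. Then $r_k\le G\sigma_j$. This follows from the bound on $r$ if $\sigma_j=h_q$, and from the definition of a layer otherwise. Inequality (3), with $\vartheta=2$, holds at $g_+$ and hence on the whole interval. Therefore

$$
r_ku_k(g)\le2Gg\qquad(k\in H,\ g_-\le g\le g_+).\tag{7}
$$

*Step 3: pass to the next face.* Define

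$$
f'(x)=\beta'+\sum_{k\notin H}r_kx_k.
$$

Since $0\le f'\le\tilde f$ on $F$, the induction hypothesis applies to $f'$ on $F_q$. Let $y'$ be the point it provides.

Take $g\in[g_-,g_+]$ and $x\in F\cap P_g$, and let $x'\in F_q\cap P_g$ be given by Lemma 2(1). The coefficients of $f'$ are below $l_q$, so $f'(x)\le f'(x')+n\kappa g$. Together with (7), this gives

$$
\begin{aligned}
f(x)\le\tilde f(x)&\le f'(x')+(n\kappa+2nG)g\\
&\le\tilde f(y')+(p-q)Cg+(n\kappa+2nG)g.
\end{aligned}\tag{8}
$$

*Step 4: return from $\tilde f$ to $f$.* The face $\{x\in F:\ x_Z=0\}$ is nonempty, since it contains the maximizers from Step 1. Also $y'\in P_{g_-}$. By (6) and Lemma 1(2), there is $y\in F$ with

$$
y_Z=0,\qquad \|y-y'\|_\infty\le\frac{2n\kappa g_-}{Rh_q}.
$$

Both points vanish on the first $q-1$ layers. Hence

$$
\sigma^Ty\le\sigma^Ty'+nh_q\|y-y'\|_\infty\le\sigma^Ty'+g_-/n.
$$

By (5),

$$
f(y)=\tilde f(y)\ge\tilde f(y')-2n^2\kappa g_-.
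$$

Substitute this in (8). Since $n\kappa+2nG+2n^2\kappa\le C$, the statement holds for $q-1$. ∎

**Theorem 1** *Suppose the optimal set of (1) is nonempty and bounded. Every interval $[0,\bar g]$ can be cut into at most $2n(n-m)+1$ subintervals with the following property. If $\hat u_k$ interpolates $u_k$ linearly on each subinterval, then*

$$
\hat u_k\le u_k\le 8n^6\kappa^3\,\hat u_k\qquad(k=1,\dots,n).
$$

PROOF. Let $[g_-,g_+]$ be quiet. If $u_k(g_+)>0$, apply Lemma 3 with $q=0$ and $f(x)=g_+x_k/u_k(g_+)$. The resulting point $y$ lies in $P_{g_-}$, so

$$
u_k(g)\le u_k(g_-)+nC\,\frac g{g_+}\,u_k(g_+)\qquad(g_-\le g\le g_+).\tag{9}
$$

If $u_k(g_+)=0$, then (9) is trivial.

Cut $[0,\bar g]$ at the knots. By continuity, (9) holds on each resulting closed subinterval $[g_-,g_+]$. There, both $u_k(g_-)$ and $(g/g_+)u_k(g_+)$ are at most $\hat u_k(g)$, as one checks at the two ends. Thus $u_k\le(1+nC)\hat u_k\le8n^6\kappa^3\hat u_k$. The other inequality is concavity. ∎

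**Theorem 2** *From a $1/6$-central pair, the SLLS method finds an exact optimal pair of (1) in $O(n^{3.5}\log(n\kappa^*))$ iterations. It needs neither $\kappa^*$ nor a good scaling as input.*

PROOF. A column scaling, applied to $A$ and $c$, multiplies each $u_k$ by a positive constant. We may therefore apply Theorem 1 in a scaling with $\kappa\le2\kappa^*$. Fact A then applies with $\sum_kt_k=O(n^3)$ and $1/\eta=64n^6(\kappa^*)^3$. ∎

The power of $\log\kappa^*$ cannot be lowered. Kaul and Végh [11] construct MDPs with $n=O(h)$ and $\log\frac1{1-\theta}=O(h2^h)$ on which path following needs $\Omega(2^h/h)$ iterations. Since $\kappa^*\le2/(1-\theta)$, no bound $\operatorname{poly}(n)(\log(n\kappa^*))^{1-\delta}$ with fixed $\delta>0$ holds for such methods.

### 4.3 Complexity to compute a starting point

An auxiliary LP may have badly conditioned feasible bases even when (1) has none. We therefore bound its max central path directly.

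**Lemma 4** *Let $P$ be nonempty and bounded. In $O(n^{1.5}\log(n\chi))$ iterations one can find the variables that vanish on $P$ and, unless $P=\{0\}$, a $1/6$-central pair for the LP obtained by deleting them.*

PROOF. Let $\bar u_k=\max_Px_k$. An optimal basis for this maximization gives

$$
\bar u_k-x_k=r^Tx\ \text{ whenever }Ax=b,\qquad 0\le r\le\chi e.\tag{10}
$$

Consider the auxiliary problem

$$
\min\{\tau:\ A(z-\tau e)=b,\ z\ge0,\ \tau\ge0\}.
$$

Its optimal set is $P\times\{0\}$. By (10), every feasible point satisfies $z_k\le\bar u_k+(1+n\chi)\tau$. On the other hand, $z_k=\bar u_k+\tau$ is attainable for every $\tau\ge0$. So each coordinate of its max central path is within a factor $1+n\chi$ of a single affine function.

Take any solution $x^0$ of $Ax=b$, and put $\tau_0=2\|x^0\|_\infty+1$. Rescale $b$ and all variables so that $\tau_0=1$. Then $(x^0+e,1)$ is feasible, with all coordinates at least $1/2$. By (10), $\bar u_k\le1+n\chi$.

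The barrier $\tau-\log\tau-\sum_k\log z_k$ is at most $1+n\log2$ at this point. Everywhere it is at least

$$
\tau-\log\tau-n\log\big((1+n\chi)(1+\tau)\big)\ge-O(n\log(n\chi)).
$$

The damped Newton method [16] therefore produces a $1/12$-central pair in $O(n\log(n\chi))$ steps.

By Fact A, another $O(n^{1.5}\log(n\chi))$ iterations give a point $x\in P$ with maximal support $S$, and $w\in\operatorname{im}A^T$ with $\|X_Sw_S-e\|\le1/12$. Delete the columns outside $S$ and any redundant rows. With $\mu=100\|Xc\|+1$, the pair $(x_S,\ c_S+\mu w_S)$ is $1/6$-central. ∎

Deleting variables that vanish on $P$ does not change $\kappa$. Combining Lemma 4 with Theorem 2 gives the following.

**Corollary 1** *If $P$ is nonempty and bounded, an optimal solution of (1) can be found deterministically, without a starting point, in $O(n^{3.5}\log(n\chi))$ iterations.*

## 5 A Combinatorial Method That Needs Only the Nearly Optimal Vertices

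We now give up following a single central path and eliminate variables, as Ye [20] does. Each major step perturbs the cost at random, finds the perturbed optimum exactly, and deletes one variable.

The outer loop follows Tardos [18] and its local versions in [9, 5]. The perturbation argument is the isolation argument of [15]. It bounds the positive dual slacks away from zero, which is the dual of the special property of MDPs used in [20]. The inner loop is then an elimination scheme in the manner of [20, 4].

Assume for now that $K$ is given and that the LP is $K$-stable. Let $N$ be a power of two with $16n^2\le N<32n^2$, and put

$$
\Lambda=4n^2K,\qquad \varepsilon=\frac1\Lambda,\qquad \gamma=\frac{\varepsilon}{3N},\qquad \tau=\frac1{3nK},\qquad \eta=\frac{\gamma\tau}{4nK\Lambda}.
$$

### 5.1 Perturbing the cost

Let $S$ be the set of surviving variables, initially all of them. Define

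$$
F=\{x\in P:\ x_k=0\text{ for }k\notin S\},\qquad \rho=\min_y\|c_S-A_S^Ty\|,\qquad Q=\{c':\ c\le c'\le c+\varepsilon\rho e\}.
$$

Every cost in $Q$ attains its minimum on $P$, because it is at least $c$. We maintain the invariant

$$
\text{for every }c'\in Q,\text{ all minimizers of }c'^Tx\text{ over }P\text{ lie in }F.\tag{11}
$$

Deleting variables cannot increase $\rho$, so $Q$ only shrinks.

Since $\varepsilon\rho\le\|c\|_\infty/K$, any vertex $v$ that minimizes a cost in $Q$ over $F$ is $K$-relevant. A basis of $A_S$ containing the support of $v$ extends to a basis of $A$ with basic solution $v$. Its tableau entries are thus bounded by $K$ too. In particular, with $Z=\{k\in S:\ v_k=0\}$,

$$
\|x-v_S\|_\infty\le K\|x_Z\|_1\quad\text{whenever }A_Sx=b.\tag{12}
$$

Suppose $\rho>0$, and scale $c$ so that $\rho=1$. For $k\in S$, draw $\Delta_k$ independently and uniformly from $\{\varepsilon/3+i\gamma:\ i=1,\dots,N\}$. Put $\Delta_k=0$ elsewhere, and let $c'=c+\Delta$. Fix a vertex $v$ that minimizes $c'^Tx$ over $F$, and define $Z$ as above.

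**Lemma 5** *With probability at least $1-n/N$, there is $\sigma\in c'_S+\operatorname{im}A_S^T$ that vanishes outside $Z$ and satisfies $\gamma/n\le\sigma_k\le2nK$ for all $k\in Z$.*

PROOF. Fix all perturbations except $\Delta_j$. The nonnegative values of $\Delta_j$ for which some minimizer has $x_j=0$ form an upward closed set $\Theta_j$. At most one grid point satisfies both $\Delta_j\in\Theta_j$ and $\Delta_j-\gamma\notin\Theta_j$. With probability at least $1-n/N$, this happens for no $j$.

In that case, for each $j\in Z$, the cost $c'-\gamma e_j$ has a minimizer with $x_j=0$. Its minimum is therefore $c'^Tv$, which means that $c'^T(x-v)\ge\gamma x_j$ on $F$. Summing over $j\in Z$ shows that $v$ minimizes the cost $c'-(\gamma/n)\sum_{j\in Z}e_j$ over $F$.

Modulo $\operatorname{im}A_S^T$, this cost has a representative with $\infty$-norm at most $1+\varepsilon$. Take an optimal basis for it whose basic solution is $v$. Its reduced costs lie in $[0,nK(1+\varepsilon)]$ and vanish outside $Z$. Adding $\gamma/n$ on $Z$ gives $\sigma$. ∎

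For the rest of the major step, assume that such a $\sigma$ exists.

### 5.2 Finding the perturbed optimum

We maintain a set $T$ with $Z\subseteq T\subseteq S$, starting from $T=S$. Let

$$
U=\{z_T:\ A_Sz=0\},
$$

and let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $U^\perp$.

All solutions of $A_Sx=b$ have the same value $\hat x=\Pi x_T$. Likewise, all $s\in c'_S+\operatorname{im}A_S^T$ that vanish outside $T$ have the same value $\hat s=(I-\Pi)s_T$. Both vectors can be computed by linear algebra.

The vector $\hat x$ is itself the $T$-part of a solution of $A_Sx=b$. By (12), $\hat x=0$ exactly when $T=Z$, and in that case the solution is $v_S$. If $\hat x\ne0$, scale $b$ for this solve so that $\|\hat x\|=1$. Then (12) gives $\|v_T\|_\infty\le2nK$.

In either case, $(v_T,\sigma_T)$ has 1-norm at most $\Lambda$ and solves

$$
\Pi x=\hat x,\qquad (I-\Pi)s=\hat s,\qquad \hat s^Tx+\hat x^Ts=0,\qquad x,s\ge0.\tag{13}
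$$

Use Fact B to find $x,s\ge0$ for which the three residuals $r_1,r_2,r_3$ in (13) have norm at most $\eta$.

**Lemma 6** *Suppose $\hat x\ne0$. The set $\{k\in T:\ x_k>\tau\}$ is disjoint from $Z$, and it contains every $k\in T$ with $v_k\ge\|v_T\|_\infty/K$.*

PROOF. Decompose $x$ and $s$ along $U$ and $U^\perp$. Since $\sigma_T^T\hat x+v_T^T\hat s=0$, we get

$$
\sigma_T^Tx+v_T^Ts=\sigma_T^Tr_1+v_T^Tr_2+r_3\le2\Lambda\eta.
$$

Lemma 5 then gives $\|x_Z\|_1\le2n\Lambda\eta/\gamma$. The vector $x-r_1$ is the $T$-part of a solution of the equations. So, by (12),

$$
\|x-v_T\|_\infty\le\eta+K\big(2n\Lambda\eta/\gamma+n\eta\big)\le4nK\Lambda\eta/\gamma=\tau.
$$

This proves the first claim. For the second, $\|v_T\|\ge\|\hat x\|=1$ implies $\|v_T\|_\infty/K\ge3\tau$. ∎

We remove this set from $T$ and repeat until $\hat x=0$. Let $\nu\ge1$ be such that the positive coordinates of each $K$-relevant vertex can be covered by $\nu$ intervals of the form $[a/K,a]$. One can always take $\nu=m$. By Lemma 6, at most $\nu$ solves are needed to reach $T=Z$ and find $v$.

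### 5.3 Eliminating a variable

Solve (13) approximately once more, now with $T=Z$. Extend $s$ and $r_2$ by zeros, and put $\tilde c=c'+r_2$. Since $\eta\le\varepsilon/3$, we have $\tilde c\in Q$. Moreover, $s\in\tilde c_S+\operatorname{im}A_S^T$, and $s$ is nonnegative and complementary to $v$.

By the definition of $\rho$, we have $\|s\|\ge1-\sqrt n\,\varepsilon\ge1/2$. Let $s_j$ be a largest entry of $s$. Then

$$
\tilde c^T(x-v)=s^Tx_S\ge\frac{x_j}{2n}\qquad(x\in F).\tag{14}
$$

**Lemma 7** *Deleting $j$ from $S$ preserves (11).*

PROOF. Take $c''\in Q$. For $0\le t\le1$, put

$$
c(t)=\tilde c+t(c''-\tilde c),\qquad \alpha(t)=\frac1{2n}-tnK\varepsilon\ge\frac1{4n}.
$$

We claim that

$$
c(t)^Tx-\min_{y\in F}c(t)^Ty\ge\alpha(t)x_j\qquad(x\in F).\tag{15}
$$

At $t=0$ this is (14). Divide $[0,1]$ into finitely many consecutive closed intervals, on each of which a single vertex $v'$ is optimal over $F$. These vertices are $K$-relevant.

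Suppose (15) holds at the left end $t_0$ of one interval. Then $v'_j=0$, and every edge direction $d$ of $F$ at $v'$ has $c(t_0)^Td\ge\alpha(t_0)d_j$. Let $t$ lie in the interval. If $d_j=0$, optimality gives $c(t)^Td\ge0$. If $d_j>0$, Lemma 1(1) gives $\|d\|_\infty\le Kd_j$, and so

$$
c(t)^Td\ge\alpha(t_0)d_j-(t-t_0)n\varepsilon Kd_j=\alpha(t)d_j.
$$

Each $x-v'$ with $x\in F$ is a nonnegative combination of these directions, so (15) holds at $t$. By induction it holds at $t=1$. Hence every minimizer for $c''$ has $x_j=0$. ∎

### 5.4 Termination and complexity

After at most $n$ deletions, $\rho=0$. The cost $c$ is then constant on $F$. By (11), every vertex of $F$ is optimal, and therefore $K$-relevant. Run Sections 5.1 and 5.2 once more, with the same distribution of $\Delta$ and without rescaling $c$. Lemmas 5 and 6 still apply, and they produce an optimal vertex $v$.

It remains to find a dual solution. Take a basis $B$ of $v$, with reduced costs $\bar c$ and nonbasic set $\bar B$. Let $B_0=\{k\in B:\ v_k=0\}$, and let $D$ be the submatrix of the tableau with rows $B_0$ and columns $\bar B$. The optimal dual slacks vanish on $B\setminus B_0$ and are otherwise the solutions of

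$$
s_{\bar B}-D^Ts_{B_0}=\bar c_{\bar B},\qquad s_{\bar B},\,s_{B_0}\ge0.
$$

Up to sign and transposition, the nonbasic parts of the tableaux of this system are submatrices of tableaux of bases of $v$. Its measure $\bar\chi$ is thus at most $nK$, and Fact C applies.

A run makes $O(n\nu)$ approximate solves of accuracy $(nK)^{-O(1)}$, with $O(n^\omega)$ operations of linear algebra for each. It fails with probability at most $n(n+1)/N\le1/8$. We check the final pair for feasibility and complementarity. If the check fails, a step is undefined, or the operation bound is exceeded, we restart.

If $K$ is unknown, use $\nu=m$ and make one run for each guess $n,n^2,n^4,\dots$. The operation bound at most doubles from one run to the next. Once the guess reaches $K$, each run succeeds with probability at least $7/8$. The expected total is therefore within a constant factor of the bound for $K$. We have proved:

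**Theorem 3** *There is a randomized algorithm that finds an exact optimal pair of any LP (1) that has an optimal solution. It needs no starting point and no condition estimate. If the LP is $K$-stable, it takes*

$$
O\big(mn^{1.5}\log(nK)\big)
$$

*classical interior-point iterations in expectation. With the solver of [3], it takes $O(mn^{\omega+1}\log^2n\,\log(nK))$ arithmetic operations in expectation. These bounds hold in particular for $K=\max(2,\chi)$. If $K$ and $\nu$ are supplied, the factor $m$ can be replaced by $\nu$.*

For the MDP with $b=e$, one may take $K=2m/(1-\theta)$ and $\nu=1$. Theorem 3 then recovers, in expectation, Ye's bound of $O(n^{1.5}\log\frac n{1-\theta})$ iterations. The narrow range of the vertex coordinates of an MDP thus saves a factor $m$ in our bound, while the logarithmic dependence on $1/(1-\theta)$ follows from the feasible bases alone.

## References

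[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Applied Algebra and Geometry 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than simplex, SIAM J. Computing (2025); arXiv:2206.08810.

[3] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, Proceedings of SODA, 2020.

[4] S. Chubanov, A polynomial algorithm for linear optimization which is strongly polynomial under certain conditions on optimal solutions, preprint (2015).

[5] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, Proceedings of SoCG, 2015, pp. 345–359.

[6] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, Proceedings of STOC, 2020; arXiv:1912.06252.

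[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073 (2026).

[8] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, Proceedings of FOCS, 2020; arXiv:2009.04942.

[9] F. Eisenbrand and S. Vempala, Geometric random edge, Mathematical Programming 164 (2017); arXiv:1404.1568.

[10] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Research of the National Bureau of Standards 49 (1952) 263–265.

[11] M. Kaul and L. A. Végh, Markov decision processes have exponential straight line complexity, arXiv:2612.34243 (2026).

[12] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, Mathematical Programming 137 (2013) 579–586.

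[13] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

[14] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Mathematics of Operations Research 18 (1993) 964–981.

[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[16] Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming (SIAM, 1994).

[17] OpenAI, preprint on deterministic strongly polynomial linear programming (2026), as described in [13].

[18] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34 (1986) 250–256.

[19] S. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74 (1996) 79–120.

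[20] Y. Ye, A new complexity result on solving the Markov decision problem, Mathematics of Operations Research 30 (2005) 733–749.
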